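# Dimension-free perturbation bounds for the spectrum of a matrix in terms of the departure from normality

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ and $\widetilde A=A+E$ be complex $n\times n$ matrices, and let $\mathbb D_\infty$ be the optimal matching distance between their spectra. Henrici's theorem bounds $\mathbb D_\infty$ by means of $\|E\|_2$ and the departure from normality, but the bound deteriorates as $n$ grows. Suppose that $\|E\|_2\le\varepsilon$ and that the Frobenius departures from normality of $A$ and $\widetilde A$ are at most $\nu$ and $\widetilde\nu$, where $\nu\le\widetilde\nu$. We determine the supremum of $\mathbb D_\infty$ over all such pairs, of all orders $n$, up to absolute constant factors. If $A$ is normal, the supremum has order $\varepsilon+\sqrt{\varepsilon\widetilde\nu}$. If $\nu=\widetilde\nu$, it has order $\varepsilon+\nu/\sqrt{\log(e+\nu/\varepsilon)}$. Thus the eigenvalues of matrices with bounded departure from normality, counted with multiplicity, have a modulus of continuity that does not depend on the dimension.

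## 1. Introduction

For $M\in\mathbb C^{n\times n}$, we write $\|M\|_2$ and $\|M\|_F$ for the spectral and Frobenius norms, $\lambda_i(M)$ for the eigenvalues, and $\sigma_i(M)$ for the singular values. If $M=U(\Lambda+\Delta)U^*$ is a Schur decomposition, with $\Lambda$ diagonal and $\Delta$ strictly upper triangular, then the *departure from normality* of $M$ is
$$
\operatorname{dep}(M):=\|\Delta\|_F=\Big(\|M\|_F^2-\sum_{i=1}^n|\lambda_i(M)|^2\Big)^{1/2}.\tag{1.1}
$$
It is at most $\delta(M):=(\|M\|_F^2-\frac1n|\operatorname{tr}M|^2)^{1/2}$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. We put $x_+=\max\{x,0\}$ and $\log^+x=(\log x)_+$.

Let $A$ and $\widetilde A=A+E$ have spectra $\{\lambda_i\}_{i=1}^n$ and $\{\widetilde\lambda_i\}_{i=1}^n$. With minima taken over all permutations $\pi$, define
$$
\mathbb D_2:=\min_\pi\Big(\sum_{i=1}^n|\widetilde\lambda_{\pi(i)}-\lambda_i|^2\Big)^{1/2},\qquad
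\mathbb D_\infty:=\min_\pi\max_{1\le i\le n}|\widetilde\lambda_{\pi(i)}-\lambda_i|.\tag{1.2}
$$

For two normal matrices, Hoffman and Wielandt [1] proved that $\mathbb D_2\le\|E\|_F$, and Bhatia, Davis and McIntosh [2] proved that
$$
\mathbb D_\infty\le C\|E\|_2.\tag{1.3}
$$
See [3] for the current state of the constant in (1.3). If only $A$ is normal, Sun [4] obtained $\mathbb D_2\le\sqrt n\|E\|_F$, and hence $\mathbb D_\infty\le n\|E\|_2$. For two arbitrary matrices, Bhatia, Elsner and Krause [5] showed that
$$
\mathbb D_\infty\le4\big(\|A\|_2+\|\widetilde A\|_2\big)^{1-1/n}\|E\|_2^{1/n}.\tag{1.4}
$$

The departure from normality was introduced in order to pass between these extremes. Henrici [6] proved that every eigenvalue of $\widetilde A$ is within $r$ of the spectrum of $A$, and that
$$
\mathbb D_\infty\le(2n-1)r,\qquad\text{where}\quad \|E\|_2\sum_{k=0}^{n-1}\frac{\operatorname{dep}(A)^k}{r^{k+1}}=1.\tag{1.5}
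$$
Following work of Li and Vong [7] on Hermitian matrices, Xu and Zhang [8] showed that a normal $A$ and an arbitrary $\widetilde A$ satisfy
$$
\mathbb D_\infty\le\mathbb D_2\le\sqrt{\|E\|_F^2+\sqrt n\,\delta(E)\operatorname{dep}(\widetilde A)},\tag{1.6}
$$
where $\sqrt n$ can be replaced by $\sqrt2$ if $A$ is Hermitian.

Two kinds of dimension-free estimates are known for general matrices. First, (1.3) applied to the normal parts $U\Lambda U^*$ of the two matrices gives
$$
\mathbb D_\infty\le C\big(\|E\|_2+\operatorname{dep}(A)+\operatorname{dep}(\widetilde A)\big),
$$
but this bound does not tend to zero with $E$. Second, the resolvent estimates of Gil' [9] and Bandtlow [10] give bounds that do tend to zero. They concern the Hausdorff distance between the spectra, which ignores multiplicities, and the usual passage to a matching costs a factor of order $n$, as in (1.5).

For $\mathbb D_2$, no dimension-free bound in terms of $E$ and the two departures can tend to zero with $E$. For example, let $J_n$ be the nilpotent Jordan block, and take
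$$
A=n^{-1/2}J_n,\qquad E=2^{-n}n^{-1/2}e_ne_1^*.
$$
Both departures are at most $1$, while $\mathbb D_2=1/2$ for every $n$.

We show that $\mathbb D_\infty$ does admit such a bound, and we find its exact order. Let $\varepsilon>0$ and $0\le\nu\le\widetilde\nu$, and assume that
$$
\|E\|_2\le\varepsilon,\qquad\operatorname{dep}(A)\le\nu,\qquad\operatorname{dep}(\widetilde A)\le\widetilde\nu.\tag{1.7}
$$
The ordering $\nu\le\widetilde\nu$ is no restriction, since $A$ and $\widetilde A$ can be interchanged. Define
$$
\Omega(\varepsilon,\nu,\widetilde\nu):=\sqrt{\varepsilon^2+\varepsilon\widetilde\nu+\nu^2\log\bigg(1+\frac{1+\log(\widetilde\nu/\nu)}{1+\log^+\big(\nu^2/(\varepsilon\widetilde\nu)\big)}\bigg)},\tag{1.8}
$$
where the last term is $0$ if $\nu=0$. The main result (Theorems 3.3 and 4.3) is
$$
c\,\Omega(\varepsilon,\nu,\widetilde\nu)\le\sup\mathbb D_\infty\le C\,\Omega(\varepsilon,\nu,\widetilde\nu),\tag{1.9}
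$$
where the supremum is over all $n$ and all pairs satisfying (1.7). Its special cases include
$$
\mathbb D_\infty\le C\sqrt{\|E\|_2^2+\|E\|_2\operatorname{dep}(\widetilde A)}\qquad\text{if $A$ is normal},\tag{1.10}
$$
$$
\mathbb D_\infty\le C\bigg(\varepsilon+\frac{\nu}{\sqrt{\log(e+\nu/\varepsilon)}}\bigg)\qquad\text{if }\widetilde\nu=\nu.\tag{1.11}
$$
As a bound for $\mathbb D_\infty$, (1.10) removes the factor $\sqrt n$ from (1.6) and measures $E$ in the spectral norm. It reduces to (1.3) when $\widetilde A$ is normal. The estimate (1.11) gives a one-to-one matching at the rate that [9, 10] give for the Hausdorff distance.

The proof rests on a formula for $\operatorname{dep}(M)^2$ as an integral, over all scales, of the excess area of the pseudospectra of $M$ (Lemma 2.3). Three ideas are borrowed from other subjects. Regularized determinants are a basic tool for the Brown measure [11]. The passage from a potential estimate to a matching follows the approach of Sodin and Tsirelson to random zeros [12]. The doubling argument in Lemma 3.2 goes back to Domar [13].

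Section 2 introduces a smoothed eigenvalue distribution and relates it to the departure from normality. Section 3 proves the upper bound in (1.9), and Section 4 proves the lower bound. Section 5 contains concluding remarks.

## 2. Preliminaries

Let $D(a,r)$ be the closed disc with center $a$ and radius $r$, and let $\nabla^2$ be the Laplacian. Integrals written without a differential are taken with respect to area. For a density $p$, we write $p(D)=\int_Dp$. The counting measure of the eigenvalues of $M$ is denoted by $\mu_M$.

Put $h(x)=e^{-2x/(1-x)}$ for $0\le x<1$ and $h(x)=0$ for $x\ge1$. This function is smooth and convex, and
$$
h(0)=1,\qquad h(1/4)\ge1/2,\qquad 0\le h\le-h'\le2.
$$
Define
$$
g(x):=\int_x^\infty h(y)\frac{dy}y,\qquad F(x):=\log x+g(x),\qquad G(x):=xF'(x)=1-h(x).
$$
Then $F$ extends smoothly to $[0,\infty)$. Moreover, $0\le g(x)\le\log^+(1/x)$ and $\alpha:=\int_0^1h\,dx=\int_0^1g\,dx\le1$.

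For $\tau>0$ and $z\in\mathbb C$, let $x_i=\sigma_i(zI-M)^2/\tau^2$, and set
$$
N^M_\tau(z):=\sum_ih(x_i),\qquad W^M_\tau(z):=\sum_ig(x_i)=2\int_0^\tau N_t^M(z)\frac{dt}t.\tag{2.1}
$$
Both are nondecreasing in $\tau$ and vanish unless $\sigma_{\min}(zI-M)<\tau$. Since $g(1/4)>0$,
$$
\#\{i:\sigma_i(zI-M)<\tau\}\le CW^M_{2\tau}(z).\tag{2.2}
$$

The function $\Phi(X):=\operatorname{tr}F(X^*X)$ is smooth on $\mathbb C^{n\times n}$. For $X=(zI-M)/\tau$, we have $W_\tau^M(z)=\Phi(X)-\log|\det X|^2$. Hence $W^M_\tau$ is integrable and compactly supported, and in the sense of distributions
$$
\nabla^2W^M_\tau=4\pi\big(p^M_\tau-\mu_M\big),\qquad p_\tau^M(z):=\frac1{4\pi}\nabla^2\,\Phi\Big(\frac{zI-M}\tau\Big).\tag{2.3}
$$
In particular, $\int p_\tau^M=n$. The first lemma shows that this density is nonnegative. We write $G[x,y]$ for the divided difference of $G$, with $G[x,x]=G'(x)$.

**Lemma 2.1.** *Let $X=\sum_i\sqrt{x_i}\,u_iv_i^*$ be a singular value decomposition. Then, for every $H\in\mathbb C^{n\times n}$,*
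$$
\partial_t\partial_{\bar t}\,\Phi(X+tH)\big|_{t=0}=\sum_{i,j}G[x_i,x_j]\,|u_i^*Hv_j|^2\ge0.\tag{2.4}
$$
*In particular, for $X=(zI-M)/\tau$,*
$$
\pi\tau^2p^M_\tau(z)=\sum_{i,j}G[x_i,x_j]\,|u_i^*v_j|^2.\tag{2.5}
$$

**Proof.** By the Daleckii–Krein formula for the derivative of a matrix function (see [14, Chapter V]), the left side of (2.4) equals
$$
\operatorname{tr}\big(F'(X^*X)H^*H\big)+\sum_{i,j}F'[x_i,x_j]\,|v_i^*X^*Hv_j|^2=\sum_{i,j}\big(F'(x_j)+x_iF'[x_i,x_j]\big)|u_i^*Hv_j|^2.
$$
The coefficient is $G[x_i,x_j]$, which lies in $[0,2]$. Taking $H=I/\tau$ gives (2.5). ∎

The next lemma controls the motion of this density under a perturbation.

**Lemma 2.2.** *Let $\|E\|_2\le\tau$. Put $p_t=p_\tau^{A+tE}$ for $0\le t\le1$, and $w=\min\{W^A_{4\tau},W^{A+E}_{4\tau}\}$. Then every real $\varphi\in C_c^\infty(\mathbb C)$ satisfies*
$$
\Big|\frac d{dt}\int\varphi\,p_t\Big|\le C\int|\nabla\varphi|\sqrt{w\,p_t}.\tag{2.6}
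$$
*Moreover, for all $t,t'\in[0,1]$ and all discs,*
$$
p_t(D(a,r))\le C\Big(p_{t'}(D(a,2r))+r^{-2}\int_{D(a,2r)}w\Big).\tag{2.7}
$$

**Proof.** Let $V(z,t)=\Phi((zI-A-tE)/\tau)$ for $(z,t)\in\mathbb C^2$. Its complex Hessian is positive semidefinite by (2.4). Hence
$$
|V_{t\bar z}|^2\le V_{t\bar t}V_{z\bar z}=\pi V_{t\bar t}\,p_t.
$$
Let $0\le t\le1$, and let $k$ be the number of singular values of $zI-A-tE$ below $\tau$. Each of $zI-A$ and $zI-A-E$ has at least $k$ singular values below $2\tau$, so $k\le Cw$ by (2.2). Since $G[x,y]=0$ for $x,y\ge1$, only $k$ rows and $k$ columns contribute to (2.4). Thus
$$
V_{t\bar t}\le4k\|E\|_2^2/\tau^2\le Cw.
$$
Integration by parts gives $\frac d{dt}\int\varphi p_t=-\frac2\pi\operatorname{Re}\int\varphi_zV_{t\bar z}$, and (2.6) follows.

Now let $\chi$ be a cutoff that equals $1$ on $D(a,r)$, is supported in $D(a,2r)$, and satisfies $0\le\chi\le1$ and $|\nabla\chi|\le C/r$. By (2.6), the function $y(t)=\int\chi^2p_t$ satisfies $|y'|\le y+C\int|\nabla\chi|^2w$. Gronwall's inequality gives (2.7). ∎

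The departure from normality enters the upper bound only through the following lemma.

**Lemma 2.3.** *Let $M\in\mathbb C^{n\times n}$, and let $\Lambda$ be the diagonal matrix of its eigenvalues. Then*
$$
\int_0^\infty\Big(\int N_\tau^M-\pi\alpha n\tau^2\Big)\frac{d\tau}\tau=\frac\pi2\operatorname{dep}(M)^2,\tag{2.8a}
$$
$$
\int_0^\infty\Big(\int\big(N_\tau^M-\pi\tau^2p_\tau^M\big)_+\Big)\frac{d\tau}\tau\le\frac\pi2\operatorname{dep}(M)^2.\tag{2.8b}
$$
*Furthermore, for every $\tau>0$,*
$$
W^M_\tau\ge W_\tau^\Lambda,\qquad\int\big(W_\tau^M-W_\tau^\Lambda\big)\le\pi\operatorname{dep}(M)^2.\tag{2.8c}
$$

**Proof.** Repeat the construction of $p^M_\tau$ with $G$ replaced by $G_1(x)=\alpha^{-1}\int_0^xh(y)\,dy$. This function is also smooth and nondecreasing, vanishes at $0$, and equals $1$ on $[1,\infty)$. We obtain a density $\widehat p$ of total mass $n$ with
$$
\pi\alpha\tau^2\widehat p=\sum_{i,j}\alpha G_1[x_i,x_j]\,|u_i^*v_j|^2.
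$$
Here $\alpha G_1[x_i,x_j]$ is the mean of $h$ between $x_i$ and $x_j$. By convexity it is at most $(h(x_i)+h(x_j))/2$. Since $h\le G'$, it is also at most $G[x_i,x_j]$. The matrix $(|u_i^*v_j|^2)$ is doubly stochastic, so
$$
\pi\alpha\tau^2\widehat p\le\min\{N_\tau^M,\pi\tau^2p_\tau^M\}.
$$
Consequently,
$$
\beta(\tau):=\int N^M_\tau-\pi\alpha n\tau^2\ge\int\big(N_\tau^M-\pi\tau^2p_\tau^M\big)_+\ge0.\tag{2.9}
$$

Since $\int W_\tau^\Lambda=\pi\alpha n\tau^2$, and $M$ and $\Lambda$ have the same characteristic polynomial, (2.1) gives
$$
2\int_0^\tau\beta(t)\frac{dt}t=\int\big(W^M_\tau-W^\Lambda_\tau\big)=\tau^2\int\big[\Phi(\zeta I-M/\tau)-\Phi(\zeta I-\Lambda/\tau)\big].\tag{2.10}
$$
The last integral is in the variable $\zeta$. For large $\tau$, its integrand vanishes when $|\zeta|\ge2$. Uniformly for $|\zeta|\le2$, Taylor's formula yields
$$
\Phi(\zeta I-H)=nF-2F'\operatorname{Re}(\bar\zeta\operatorname{tr}H)+F''\operatorname{Re}(\bar\zeta^2\operatorname{tr}H^2)+G'\|H\|_F^2+O(\|H\|_F^3),
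$$
where $F,F',F'',G'$ are evaluated at $|\zeta|^2$. We have $\operatorname{tr}M=\operatorname{tr}\Lambda$ and $\operatorname{tr}M^2=\operatorname{tr}\Lambda^2$. Therefore, as $\tau\to\infty$, (2.10) tends to
$$
\operatorname{dep}(M)^2\int G'(|\zeta|^2)=\pi\operatorname{dep}(M)^2.
$$
Together with (2.9), this proves (2.8a), (2.8b), and the integral estimate in (2.8c).

Finally, $y\mapsto F(e^y)$ is convex and nondecreasing. Weyl's majorant theorem [14, Chapter II] therefore gives $\sum_iF(|\lambda_i(X)|^2)\le\sum_iF(\sigma_i(X)^2)$. For $X=(zI-M)/\tau$, this says that $W^\Lambda_\tau\le W^M_\tau$. ∎

**Remark 2.4.** For a normal matrix, $\int N_\tau^M=\pi\alpha n\tau^2$. Thus (2.8a) integrates the amount by which a weighted area of the $\tau$-pseudospectrum, counted with multiplicity, exceeds its value for a normal matrix. We also record the following consequence of (2.8c):
$$
\int_{D(a,r)}W_\tau^M\le\pi\tau^2\mu_M(D(a,r+\tau))+\pi\operatorname{dep}(M)^2.\tag{2.11}
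$$

## 3. Perturbation bounds for the spectrum of an arbitrary matrix

We first reduce the matching problem to a pointwise inequality between the small singular values of $zI-M$ and the eigenvalues of $M$ near $z$. We then prove that inequality under (1.7).

### 3.1. A matching criterion

**Lemma 3.1.** *Let $\|E\|_2\le\varepsilon$ and $R>0$. Assume that both $M=A$ and $M=\widetilde A$ satisfy*
$$
W^M_{4\varepsilon}(z)\le2\sum_{i=1}^n\log^+\frac R{|z-\lambda_i(M)|}\qquad\text{for all }z\in\mathbb C.\tag{3.1}
$$
*Then $\mathbb D_\infty\le CR$.*

**Proof.** We use $p_t$ and $w$ from Lemma 2.2 with $\tau=\varepsilon$. Throughout the proof, $M$ stands for either $A$ or $\widetilde A$.

(a) *Local estimates.* For $r\ge R$, integration of (3.1) gives
$$
\int_{D(a,r)}W_\varepsilon^M\le\int_{D(a,r)}W^M_{4\varepsilon}\le\pi R^2\mu_M(D(a,2r)).\tag{3.2}
$$
Testing (2.3) against a cutoff supported in $D(a,2r)$, we get $p_\varepsilon^M(D(a,r))\le C\mu_M(D(a,4r))$. By (2.7) and (3.2), it follows that
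$$
p_t(D(a,r))\le C\min_M\mu_M(D(a,8r))\qquad(0\le t\le1,\ r\ge R).\tag{3.3}
$$

From now on, fix $r=100R$ and put $m(a)=\min_M\mu_M(D(a,24r))$. Consider
$$
\psi(z)=\big(1-|z-a|^2/(9r^2)\big)_+^9.
$$
Direct differentiation shows that $\nabla^2\psi\ge0$ outside $D(a,r)$ and $\nabla^2\psi\ge-4/r^2$ everywhere. Since $W^M_\varepsilon\ge0$, (2.3) and (3.2) yield
$$
(5/9)^9\mu_M(D(a,2r))\le\int\psi\,d\mu_M\le p_\varepsilon^M(D(a,3r))+\frac{R^2}{r^2}\mu_M(D(a,2r)).
$$
The last term can be absorbed into the left side. Then (3.3) gives $\mu_M(D(a,2r))\le Cm(a)$ for both matrices. Returning to (3.2) and (3.3), we obtain
$$
\int_{D(a,r)}\big(W^A_\varepsilon+W_\varepsilon^{\widetilde A}+w\big)\le Cr^2m(a),\qquad p_t(D(a,r))\le Cm(a).\tag{3.4}
$$

(b) *The matching.* Let $\Sigma$ be a nonempty subset of the spectrum of $\widetilde A$, and let $d(z)=\operatorname{dist}(z,\Sigma)$. Put $\rho=Lr$, where $L\ge100$ is a large absolute constant. By Hall's marriage theorem, it suffices to prove that
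$$
\mu_{\widetilde A}(\Sigma)\le\mu_A(\{d\le\rho\}).\tag{3.5}
$$
Mollifying the indicator of $\{d\le\rho/2\}$, we find a smooth function $0\le\varphi\le1$ such that
$$
\varphi=1\text{ on }\{d\le\rho/4\},\qquad\varphi=0\text{ on }\{d\ge3\rho/4\},\qquad|\nabla\varphi|\le C/\rho,\qquad|\nabla^2\varphi|\le C/\rho^2.
$$
Let $Y=\{0<d\le\rho\}$ and $\Gamma=\int_Y\varphi\,d\mu_{\widetilde A}+\int_Y(1-\varphi)\,d\mu_A$. Then
$$
\int\varphi\,d(\mu_{\widetilde A}-\mu_A)=\mu_{\widetilde A}(\Sigma)-\mu_A(\{d\le\rho\})+\Gamma.\tag{3.6}
$$

Choose a maximal $r$-separated set $\mathcal P$ in $\{\rho/4\le d\le3\rho/4\}$. The discs $D(a,r)$, $a\in\mathcal P$, cover the support of $\nabla\varphi$. The discs $D(a,24r)$ lie in $Y$ and have bounded overlap. For large $L$, the function $\varphi$ differs from $\varphi(a)$ by at most $1/4$ on $D(a,24r)$. Hence one of $\varphi$ and $1-\varphi$ is at least $1/4$ throughout that disc. Since $m(a)$ is the smaller of the two eigenvalue counts,
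$$
\sum_{a\in\mathcal P}m(a)\le C\Gamma.
$$

By (2.3), the left side of (3.6) equals
$$
\int\varphi\,(p_1-p_0)-\frac1{4\pi}\int\big(W_\varepsilon^{\widetilde A}-W_\varepsilon^A\big)\nabla^2\varphi.
$$
Apply (2.6), and then use (3.4) and the Cauchy–Schwarz inequality on each $D(a,r)$. This bounds the expression by
$$
CL^{-1}\sum_{a\in\mathcal P}m(a)\le CL^{-1}\Gamma,
$$
with $C$ independent of $L$. For $L\ge C$, (3.6) implies (3.5). ∎

### 3.2. An estimate for the small singular values

**Lemma 3.2.** *Assume (1.7) with $\varepsilon\le\nu\le\widetilde\nu$. Let $T\ge1$ and $\ell=1+\log(\widetilde\nu/\nu)$, and put*
$$
R_0=e^T\sqrt{\varepsilon\widetilde\nu}+\nu\sqrt{\log(1+\ell/T)}.\tag{3.7}
$$
*Then (3.1) holds with $R=CR_0$ for both $M=A$ and $M=\widetilde A$.*

**Proof.** The pair $(A,A)$ also satisfies (1.7), so it suffices to treat $M=\widetilde A$. After a translation, we may take $z=0$. We may assume that $0<\sigma_{\min}(\widetilde A)<4\varepsilon$, since (3.1) is trivial otherwise. Let $\Lambda$ and $\widetilde\Lambda$ be the diagonal matrices of eigenvalues of $A$ and $\widetilde A$. Put
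$$
s=8e^T\varepsilon,\qquad\rho=LR_0,\qquad Q=\widetilde\nu^2/\rho^2,\qquad m=\mu_{\widetilde A}(D(0,11\rho)).
$$
The absolute constant $L\ge8$ will be chosen at the end, and no other constant in parts (a)–(d) below depends on it. Note that $\varepsilon\le s\le\rho$.

For $t\ge8\varepsilon$ we have $N_t^{\widetilde A}(0)\ge1/2$. Hence (2.1) gives
$$
W_s^{\widetilde A}(0)\ge W_{4\varepsilon}^{\widetilde A}(0)+T.\tag{3.8}
$$
On $D(0,2\rho)$, define
$$
u(z)=W_s^{\widetilde A}(z)-2\sum_{|\widetilde\lambda_i|\le11\rho}\log\frac{13\rho}{|z-\widetilde\lambda_i|}.
$$
The singularities cancel, so $u$ is smooth, and $\nabla^2u=4\pi p_s^{\widetilde A}\ge0$. The subtracted term is at least $W_s^{\widetilde\Lambda}\ge0$. By (2.8c) and the sub-mean value inequality,
$$
u\le Q\ \text{ on }D(0,\rho),\qquad\text{and}\qquad u(z)>0\ \Longrightarrow\ \sigma_{\min}(zI-\widetilde A)<s.\tag{3.9}
$$

If $u(0)\le T+m$, then (3.8) gives (3.1) at $0$ with $R=26\rho$. We therefore suppose that $u(0)>T+m$ and derive a contradiction. In this case $m\le Q$ and $T<Q$. Also, $\rho^2T\ge L^2\nu^2T\log(1+1/T)\ge\nu^2$. Thus $i_*=\lfloor\log_2(Q/T)\rfloor$ satisfies
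$$
2^{i_*}\le\min\{Q,\ \widetilde\nu^2/\nu^2\}.\tag{3.10}
$$

(a) *A preliminary eigenvalue count.* For almost every $z\in D(0,\rho)$, (2.1) and (2.8c) give
$$
c\,\mu_A(D(0,2\rho))\le W_{4\rho}^\Lambda-W_{3\rho}^\Lambda\le\big(W^A_{4\rho}-W^A_{3\rho}\big)+\big(W^A_{3\rho}-W^\Lambda_{3\rho}\big).
$$
The first bracket is at most
$$
\#\{i:\sigma_i(zI-A)<4\rho\}\le\#\{i:\sigma_i(zI-\widetilde A)<5\rho\}\le CW_{10\rho}^{\widetilde A}(z).
$$
Averaging over $D(0,\rho)$ and using (2.11) and (2.8c), we get $\mu_A(D(0,2\rho))\le C(m+Q)\le CQ$. Hence, by (2.11),
$$
\int_{D(0,\rho)}W^A_\tau\le C(\tau^2Q+\nu^2)\qquad(0<\tau\le\rho).\tag{3.11}
$$

(b) *Discs on which $u$ at most doubles.* The function $u^*(r)=\max_{|z|\le r}u(z)$ is continuous and nondecreasing on $[0,\rho]$, with values in $(T,Q]$. For $0\le i\le i_*$, the set
$$
\{r\in[0,\rho]:2^{-i-1}Q\le u^*(r)\le2^{-i}Q\}
$$
is either empty or an interval $[r_i,r_i+\omega_i]$. Those with $\omega_i>0$ cover $[0,\rho]$. For each of them, the maximum principle gives a point $z_i$ with $|z_i|=r_i$ and $u(z_i)=u^*(r_i)$. Then
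$$
D_i:=D(z_i,\omega_i)\subset D(0,\rho),\qquad u\le2^{-i}Q\le2u(z_i)\ \text{ on }D_i.\tag{3.12}
$$
Apply the finite Vitali covering lemma to the intervals $[r_i-\omega_i,r_i+\omega_i]$. It gives an index set $\mathcal I$ such that the discs $D_i$, $i\in\mathcal I$, are disjoint and
$$
\sum_{i\in\mathcal I}\omega_i\ge\rho/6.\tag{3.13}
$$

(c) *The contribution of one disc to $\operatorname{dep}(A)$.* Fix $i\in\mathcal I$, and write $\omega=\omega_i$ and $D'=D(z_i,\omega/8)$. By (3.12) and the sub-mean value inequality, $u>0$ on at least half the area of $D'$. At such points, (3.9) gives $\sigma_{\min}(zI-A)<2s$. Therefore
$$
\int_{D'}N_\tau^A\ge c\,\omega^2\qquad(\tau\ge4s).\tag{3.14}
$$

On the other hand, Jensen's formula and (3.12) give
$$
p_s^{\widetilde A}(D(z_i,\omega/2))\le C2^{-i}Q.
$$
Let $4s\le\tau\le\rho$. We have $4\pi(p_\tau^A-p_s^A)=\nabla^2(W_\tau^A-W_s^A)$ and $0\le W_\tau^A-W_s^A\le W_\tau^A$. Test this identity against a cutoff. Then apply (2.7) at scale $s$, where $w\le W^A_{4s}\le W^A_\tau$, and use (3.11). We obtain
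$$
p_\tau^A(D')\le p_s^A(D(z_i,\omega/4))+\frac C{\omega^2}\int_{D_i}W_\tau^A\le C\Big(2^{-i}Q+\frac{\tau^2Q+\nu^2}{\omega^2}\Big).\tag{3.15}
$$

Set $\tau_i=c_02^{i/4}\omega^2/\widetilde\nu$, where $0<c_0\le1$. Since $\omega\le\rho$, we have $\tau_i^2/\omega^2\le c_0^22^{i/2}/Q$. By (3.10), it follows that $\tau_i\le\rho$ and
$$
\frac{\tau_i^2\,2^{-i}Q}{\omega^2}\le c_0^2,\qquad\frac{\tau_i^4Q}{\omega^4}\le c_0^4,\qquad\frac{\tau_i^2\nu^2}{\omega^4}\le c_0^2.
$$
If $c_0$ is a small absolute constant, (3.14) and (3.15) now show that
$$
\int_{D'}\big(N_\tau^A-\pi\tau^2p_\tau^A\big)\ge c\,\omega^2\qquad\text{whenever }4s\le\tau\le\tau_i.
$$

(d) *Summation.* The discs are disjoint, so (2.8b) yields
$$
\sum_{i\in\mathcal I}\omega_i^2\log^+\frac{\tau_i}{4s}\le C\nu^2.\tag{3.16}
$$
If $\tau_i/(4s)<e^T2^{i/8}$, then $\omega_i\le C2^{-i/16}e^T\sqrt{\varepsilon\widetilde\nu}$. For the remaining indices, the logarithm in (3.16) is at least $c(T+i)$. By the Cauchy–Schwarz inequality,
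$$
\sum_{i\in\mathcal I}\omega_i\le Ce^T\sqrt{\varepsilon\widetilde\nu}+C\nu\Big(\sum_{i=0}^{i_*}\frac1{T+i}\Big)^{1/2}.
$$
By (3.10), $i_*+1\le3\ell$, so the last sum is at most $C\log(1+\ell/T)$. In view of (3.13), we get $LR_0\le CR_0$. This is a contradiction when $L$ is large enough. ∎

### 3.3. The estimates for the matching distance

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let $\varepsilon>0$ and $0\le\nu\le\widetilde\nu$, and let $A,\widetilde A\in\mathbb C^{n\times n}$ satisfy (1.7). Then some permutation $\pi$ of $\{1,\dots,n\}$ satisfies*
$$
\max_{1\le i\le n}|\widetilde\lambda_{\pi(i)}-\lambda_i|\le C\,\Omega(\varepsilon,\nu,\widetilde\nu).
$$

**Proof.** Suppose first that $\nu\ge\varepsilon$. Lemmas 3.1 and 3.2 give $\mathbb D_\infty\le CR_0$ for every $T\ge1$. Put $x=\nu^2/(\varepsilon\widetilde\nu)$, and choose $T=1+\frac14\log^+x$. Then
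$$
\log(1+\ell/T)\le4\log\Big(1+\frac\ell{1+\log^+x}\Big).
$$
If $x\le1$, then $e^{2T}\varepsilon\widetilde\nu=e^2\varepsilon\widetilde\nu$. If $x>1$, then
$$
e^{2T}\varepsilon\widetilde\nu=\frac{e^2\nu^2}{\sqrt x}\le\frac{C\nu^2}{1+\log x}\le C\nu^2\log\Big(1+\frac\ell{1+\log x}\Big).
$$
In both cases, $R_0\le C\Omega$.

If $\nu<\varepsilon$, apply the two lemmas with $T=1$ and with $\nu,\widetilde\nu$ replaced by $\varepsilon$ and $\nu'=\max\{\varepsilon,\widetilde\nu\}$. This gives
$$
\mathbb D_\infty^2\le C\big(\varepsilon\nu'+\varepsilon^2\log(2+\log(\nu'/\varepsilon))\big)\le C(\varepsilon^2+\varepsilon\widetilde\nu).\qquad∎
$$

**Corollary 3.4.** *If $A$ is normal and $\widetilde A$ is arbitrary, then (1.10) holds. If $\|E\|_2\le\varepsilon$ and both departures from normality are at most $\nu$, then (1.11) holds.*

**Proof.** For the first statement, take $\nu=0$ in Theorem 3.3. For the second, take $\widetilde\nu=\nu$ and use $\varepsilon\nu\le C\big(\varepsilon^2+\nu^2/\log(e+\nu/\varepsilon)\big)$. ∎

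**Remark 3.5.** In (1.11) one may take $\nu=\max\{\delta(A),\delta(\widetilde A)\}$, which requires no knowledge of the spectra. In particular, two distinct matrices of Frobenius norm at most $1$ satisfy
$$
\mathbb D_\infty\le\frac C{\sqrt{\log(e+1/\|E\|_2)}}.
$$
This is a dimension-free counterpart of (1.4).

**Remark 3.6.** If nothing is known about $\operatorname{dep}(\widetilde A)$, it can be estimated through $n$. By [8, (3.1b) and the proof of Lemma 3.4(b)], every normal matrix $B$ satisfies $\operatorname{dep}(\widetilde A)\le\sqrt n\,\delta(\widetilde A-B)$. Taking for $B$ the normal part of $A$, we get
$$
\operatorname{dep}(\widetilde A)\le\sqrt n\operatorname{dep}(A)+n\|E\|_2.
$$
For normal $A$, (1.10) then gives $\mathbb D_\infty\le C\sqrt n\|E\|_2$. If $\operatorname{dep}(A)\le\nu$ and $\|E\|_2\le\varepsilon\le\nu/n$, then Theorem 3.3 with $\widetilde\nu=2\sqrt n\,\nu$ gives
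$$
\mathbb D_\infty\le C\nu\sqrt{\frac{\log(en)}{\log(e\nu/\varepsilon)}}.
$$

## 4. Sharpness of the perturbation bounds

In this section we show that each of the three terms in (1.8) is needed. For the term $\varepsilon\widetilde\nu$, we use the theorem of Kachkovskiy and Safarov [15]. It provides an absolute constant $C_0\ge1$ such that every square matrix $M$ is within $C_0\|M^*M-MM^*\|_2^{1/2}$ of a normal matrix in the spectral norm.

**Example 4.1.** Let $\widetilde A$ be the nilpotent weighted shift of order $2m$ with weights $\sqrt{\min\{k,2m-k\}}$, $1\le k<2m$. Then
$$
\|\widetilde A^*\widetilde A-\widetilde A\widetilde A^*\|_2=1,\qquad\|\widetilde A\|_2=\sqrt m,\qquad\operatorname{dep}(\widetilde A)=m.
$$
Hence there is a normal $A$ with $\|\widetilde A-A\|_2\le C_0$. Its spectral radius equals its norm, so $\mathbb D_\infty\ge\sqrt m-C_0$.

For the third term, we couple the two halves of a weighted shift and apply a polynomial with slowly decaying coefficients. The first step is in the spirit of Berg's technique [16], and the second resembles Kahan's triangular example [17].

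**Lemma 4.2.** *Let $T\ge4$ and $K\ge1$ be integers. Put $J=4K^2$ and*
$$
f(z)=\sum_{k=1}^Kf_kz^k,\qquad f_k=\frac1{k(T+\log k)}.
$$
*Then there are a matrix $A$ and a nilpotent matrix $\widetilde A$ such that*
$$
\|\widetilde A-A\|_2\le\frac{Ce^{-T}}{JT},\qquad\operatorname{dep}(A)^2\le Cf(1),\qquad\operatorname{dep}(\widetilde A)^2\le\frac{CJ^2}T,\qquad\mathbb D_\infty\ge\frac{f(1)}2.
$$

**Proof.** Let $q=JT$. Index an orthonormal basis $\{e_x\}$ by the union of the blocks
$$
V_j=\{jq,\dots,jq+q-1\},\qquad|j|\le J^2,
$$
so that $n=(2J^2+1)q$. For $x\in V_j$, put $b_x=e^{-|j|/J}$ and $Se_x=b_xe_{x+1}$, except that $S$ annihilates the last basis vector. Define $Ze_x=0$ for $x<q$, and
$$
Ze_x=q^{-1}e^{-T}(j/J)^2\,b_x\,e_{x-2jq+1}\qquad(x\in V_j,\ j\ge1).
$$
Let $M=S+Z$.

(a) *The powers of $M$.* The range of $Z$ involves only indices $x\le0$. Thus $ZS^aZ=0$ for $a<q$, and for $1\le k\le K$,
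$$
M^k-S^k=\sum_{a=0}^{k-1}S^aZS^{k-1-a}.
$$
Each summand has at most one nonzero entry in each row and column. At most $q$ of its entries arise from the action of $Z$ on $V_j$. They involve only weights from the blocks $V_{\pm j}$ and $V_{\pm(j-1)}$, so each is at most $Cq^{-1}e^{-T}(j/J)^2e^{-kj/J}$. Taking the maximum and the sum of squares of these entries, we find
$$
\|M^k-S^k\|_2\le\frac{Ce^{-T}}{qk},\qquad\|M^k-S^k\|_F^2\le Ck^2\frac J{qk^5}\le C.\tag{4.1}
$$
The matrices $S^k$ and $M^k-S^k$ have disjoint supports. The arithmetic–geometric mean inequality gives $\|S^k\|_F^2\le\sum_xb_x^{2k}$. Hence
$$
\|M^k\|_F^2\le\sum_xb_x^{2k}+C.\tag{4.2}
$$

(b) *The eigenvalues of $M$.* In the directed graph of $M$, a cycle passes through the vertex $0$ after each edge of $Z$. Thus each simple cycle contains exactly one edge of $Z$, and no two cycles are disjoint. For $x\in V_j$ with $j\ge1$, the cycle has length $2jq$, and
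$$
\prod_{y=x-2jq+1}^xb_y=\exp\Big(-T\Big(j+2\sum_{i=1}^{j-1}i\Big)\Big)=e^{-Tj^2}.
$$
Consequently,
$$
\det(zI-M)=z^n\Big(1-\sum_{j=1}^{J^2}e^{-T}(j/J)^2e^{-Tj^2}z^{-2jq}\Big).\tag{4.3}
$$
On the circle $|z|=e^{-t/J}$, the $j$th term of the sum has modulus
$$
\gamma_j(t)=e^{-T}(j/J)^2e^{T(2jt-j^2)}.
$$
Since $T\ge4$,
$$
\sum_{i\ne j}\frac{\gamma_i(j)}{\gamma_j(j)}\le2\sum_{d\ge1}(1+d)^2e^{-Td^2}<\frac14.
$$
Call $j$ *dominant* if $\gamma_j(j)\ge4$. Every $j\ge2K$ is dominant. For dominant $j$, the bracket in (4.3) has modulus at least $\gamma_j(j)/2$ on $|z|=e^{-j/J}$. By Rouché's theorem, exactly $2jq$ eigenvalues lie outside this circle.

Define
$$
P(t)=\sum_i\big(\log|\lambda_i(M)|+t/J\big)_+,\qquad P_0(t)=\sum_x\big(\log b_x+t/J\big)_+.
$$
For dominant $j$, Jensen's formula gives $P(j)\ge\log(\gamma_j(j)/2)$, and the eigenvalue count gives $P'(j)=2jT$. Since $P$ is convex, $P(t)\ge\log(\gamma_j(t)/2)$ for all $t$.

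For $t>0$ and $j=\min\{\lceil t\rceil,J^2\}$, direct summation gives
$$
P_0(t)=T(2jt-j^2)+T|t-j|.
$$
If $j$ is dominant, we use the lower bound for $P$ just obtained. Otherwise $t\le j$, and we use $P\ge0$ together with $P_0(t)\le Tj^2<T+2\log(J/j)+\log4$. In either case,
$$
P_0(t)-P(t)\le3T+2\log^+(J/t)+T(t-J^2)_+\qquad(t>0).
$$
For $t\le0$, we have $P_0(t)-P(t)\le0$. The identity $b^{2k}=4k^2\int_{\mathbb R}(\log b+y)_+e^{-2ky}\,dy$ now yields
$$
\sum_xb_x^{2k}-\sum_i|\lambda_i(M)|^{2k}\le4k^2\int_0^\infty\Big(3T+2\log^+\frac1y+q(y-J)_+\Big)e^{-2ky}\,dy\le Ck(T+\log k).
$$
Combining this with (4.2), we obtain
$$
\operatorname{dep}(M^k)^2\le C/f_k\qquad(1\le k\le K).\tag{4.4}
$$

(c) *The matrices $A$ and $\widetilde A$.* By (1.1), Parseval's identity and (4.4),
$$
\frac1{2\pi}\int_0^{2\pi}\operatorname{dep}\big(f(e^{\mathrm i\theta}M)\big)^2d\theta=\sum_{k=1}^Kf_k^2\operatorname{dep}(M^k)^2\le Cf(1).
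$$
Choose $\theta$ for which the integrand is at most its mean, and set
$$
A=f(e^{\mathrm i\theta}M),\qquad\widetilde A=f(e^{\mathrm i\theta}S).
$$
The bound for $\|\widetilde A-A\|_2$ follows from (4.1). The matrix $\widetilde A$ is nilpotent, and
$$
\operatorname{dep}(\widetilde A)^2=\sum_kf_k^2\|S^k\|_F^2\le CT^{-2}\sum_xb_x^2\le CJ^2/T.
$$
Since $j=2K$ is dominant, $M$ has an eigenvalue $\lambda$ with $|\lambda|>e^{-1/(2K)}$. By (4.3), the spectrum of $M$ is invariant under rotation by $\pi/q$. We may therefore assume that $|\arg(e^{\mathrm i\theta}\lambda)|\le\pi/(2q)$. Then
$$
\mathbb D_\infty\ge\operatorname{Re}f(e^{\mathrm i\theta}\lambda)\ge e^{-1/2}\cos(\pi/32)\,f(1)\ge f(1)/2.\qquad∎
$$

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. For all $\varepsilon>0$ and $0\le\nu\le\widetilde\nu$, there exist $n$ and $A,\widetilde A\in\mathbb C^{n\times n}$ that satisfy (1.7) and*
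$$
\mathbb D_\infty\ge c\,\Omega(\varepsilon,\nu,\widetilde\nu).
$$

**Proof.** It suffices to treat the three terms in (1.8) separately.

The pair $A=0$, $\widetilde A=\varepsilon I$ gives $\mathbb D_\infty=\varepsilon$. This also covers the second term when $m:=\lfloor\widetilde\nu/\varepsilon\rfloor<4C_0^2$. If $m\ge4C_0^2$, multiply the matrices of Example 4.1 by $\varepsilon/C_0$. They then satisfy (1.7) and $\mathbb D_\infty\ge c\sqrt{\varepsilon\widetilde\nu}$.

For the third term, let $\nu>0$ and $x=\nu^2/(\varepsilon\widetilde\nu)$. Apply Lemma 4.2 with
$$
T=4+\lceil\log^+x\rceil,\qquad K=\big\lceil\sqrt{\widetilde\nu/\nu}\,\big\rceil.
$$
Then $\widetilde\nu/\nu\le J\le16\widetilde\nu/\nu$, $e^{-T}\le1/x$, and $f(1)\ge1/T$. After multiplication by $\nu/\sqrt{f(1)}$, the two matrices satisfy
$$
\|E\|_2\le C\nu e^{-T}/J\le C\varepsilon,\qquad\operatorname{dep}(A)\le C\nu,\qquad\operatorname{dep}(\widetilde A)\le CJ\nu\le C\widetilde\nu,
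$$
and $\mathbb D_\infty\ge\frac12\nu\sqrt{f(1)}$. A further division by an absolute constant gives (1.7). Finally,
$$
f(1)\ge\int_1^{K+1}\frac{dy}{y(T+\log y)}=\log\Big(1+\frac{\log(K+1)}T\Big)\ge c\log\Big(1+\frac{1+\log(\widetilde\nu/\nu)}{1+\log^+x}\Big).\qquad∎
$$

**Remark 4.4.** In all of these examples, the spectrum of $\widetilde A$ is a single point. Hence (1.9) also holds with $\mathbb D_\infty$ replaced by the Hausdorff distance between the spectra. Under (1.7), the worst cases for the two distances differ by at most an absolute factor.

**Remark 4.5.** The third term in (1.8) can exceed $\nu^2$ by an unbounded factor. If $\widetilde\nu=\nu^2/\varepsilon$ and $\nu/\varepsilon\to\infty$, then $\varepsilon\widetilde\nu=\nu^2$, whereas the supremum of $\mathbb D_\infty$ has order $\nu\sqrt{\log\log(\nu/\varepsilon)}$. Thus (1.10) cannot be extended to non-normal $A$ merely by adding $C\operatorname{dep}(A)$ to its right side.

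## 5. Conclusions

Given bounds on $\|E\|_2$ and on the two Frobenius departures from normality, the worst matching distance between the spectra, over all dimensions, has the order (1.8). No diagonalizability or separation of eigenvalues is assumed. For a normal matrix $A$, the result gives the dimension-free spectral norm counterpart (1.10) of the estimate (1.6) from [8].

The absolute constants have not been optimized, and the optimality in (1.9) refers to the supremum over all $n$. For fixed $n$, fixed $\nu>0$ and sufficiently small $\varepsilon$, the Hölder estimate (1.5) is smaller than our bound.

## References

[1] A.J. Hoffman, H.W. Wielandt, The variation of the spectrum of a normal matrix, Duke Math. J. 20 (1953) 37–39.

[2] R. Bhatia, C. Davis, A. McIntosh, Perturbation of spectral subspaces and solution of linear operator equations, Linear Algebra Appl. 52/53 (1983) 45–67.

[3] Q. Tang, A truncated singular-value bound for spectral variation of normal matrices, arXiv:2609.09177, 2026.

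[4] J.-G. Sun, On the variation of the spectrum of a normal matrix, Linear Algebra Appl. 246 (1996) 215–223.

[5] R. Bhatia, L. Elsner, G. Krause, Bounds for the variation of the roots of a polynomial and the eigenvalues of a matrix, Linear Algebra Appl. 142 (1990) 195–209.

[6] P. Henrici, Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices, Numer. Math. 4 (1962) 24–40.

[7] W. Li, S.-W. Vong, On the variation of the spectrum of a Hermitian matrix, Appl. Math. Lett. 65 (2017) 70–76.

[8] X. Xu, C.-S. Zhang, New perturbation bounds for the spectrum of a normal matrix, arXiv:1612.05759, 2016.

[9] M.I. Gil', Operator Functions and Localization of Spectra, Lecture Notes in Math. 1830, Springer, Berlin, 2003.

[10] O.F. Bandtlow, Estimates for norms of resolvents and an application to the perturbation of spectra, Math. Nachr. 267 (2004) 3–11.

[11] U. Haagerup, H. Schultz, Brown measures of unbounded operators affiliated with a finite von Neumann algebra, Math. Scand. 100 (2007) 209–263.

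[12] M. Sodin, B. Tsirelson, Random complex zeroes, II. Perturbed lattice, Israel J. Math. 152 (2006) 105–124.

[13] Y. Domar, On the existence of a largest subharmonic minorant of a given function, Ark. Mat. 3 (1957) 429–440.

[14] R. Bhatia, Matrix Analysis, Springer, New York, 1997.

[15] I. Kachkovskiy, Y. Safarov, Distance to normal elements in C\*-algebras of real rank zero, J. Amer. Math. Soc. 29 (2016) 61–80.

[16] I.D. Berg, On approximation of normal operators by weighted shifts, Michigan Math. J. 21 (1974) 377–383.

[17] W. Kahan, Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$, Proc. Amer. Math. Soc. 39 (1973) 235–241.
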